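\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}_T}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Path}{\mathcal{P}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Trade-off between Universal Dynamic Regret and\\
Constraint Violation in Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with adversarial constraints that need not share a feasible point. Suppose that regret of order $\rho_p\ge\sqrt{pT}$ is required against feasible comparators of path length about $p$, for all $p$ at once. We show that the best possible cumulative constraint violation is governed by the single quantity $M=p^\star+\sum_p\ln(T/\rho_p)$, where $p^\star$ is the size of the shortest feasible path. A first-order algorithm attains violation $O(\sqrt{TM})$, and a full-feedback algorithm attains $\tilde O(\sqrt d\,M)$ in dimension $d$. A lower bound matches these guarantees up to absolute constants in high dimension, and up to logarithmic factors in every dimension. In the special case of $O(\sqrt T)$ static regret, the optimal dimension-free violation is $\Theta(\sqrt{T\log T})$, and violation $O(\log^2T)$ is attainable in every fixed dimension, where earlier bounds for $d\ge2$ were polynomial in $T$. We also combine optimal universal dynamic regret with violation $O(1+\Path^\star)$, in place of the known $\tilde O(\sqrt{(1+\Path^\star)T})$, when the constrained minimizers are unique and have path length $\Path^\star$.
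\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\X\subseteq\mathbb R^d$ and then pays $f_t(x_t)$ for an adversarially chosen convex function $f_t$ \citep{zinkevich}. In Constrained OCO (COCO), each round also brings a convex constraint $g_t(x)\le0$, which is disclosed after the learner has moved. Performance is measured by the regret and by the cumulative constraint violation (CCV) $\sum_tg_t^+(x_t)$.

Most work on COCO assumes \emph{common feasibility}, meaning that one point satisfies all the constraints. \citet{ss} removed this assumption and competed with every sequence $u_{1:T}$ satisfying $g_t(u_t)\le0$. Write $p$ for one plus the path length of $u_{1:T}$, rounded up, and $p^\star$ for the least feasible value of $p$. Let $\Path^\star$ be the path length of the constrained minimizers of the costs. Up to $\log\log T$ factors, their two algorithms guarantee
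\begin{align}
\Reg&=O(\sqrt{pT}), & \CCV&=O\big(\sqrt{(1+\Path^\star)T}\big) &&\text{(full feedback)},\label{eq:old1}\\
\Reg&=O(p\sqrt T), & \CCV&=O\big(T^{3/4}+\sqrt{p^\star T}\big) &&\text{(first-order feedback)}.\label{eq:old2}
\end{align}
They left simultaneous lower bounds as an open problem.

One might hope to get regret $O(\sqrt{pT})$ together with CCV $\tilde O(\sqrt{p^\star T})$. We show that this is impossible: that regret bound forces \emph{linear} CCV, even when $d=1$ and $p^\star=1$. We therefore determine the whole trade-off. The designer fixes a \emph{regret profile} $\rho_1\le\dots\le\rho_T$ with $\sqrt{pT}\le\rho_p\le T$, and asks for regret $O(\rho_p)$ for every $p$. The resulting violation is governed by
\begin{equation}\label{eq:M}
M=p^\star+\Lambda(\rho),\qquad\text{where}\qquad\Lambda(\rho)=\sum_{p=1}^T\ln\frac{T}{\rho_p}.
\end{equation}
Our bounds in terms of $M$ come from Algorithm~\ref{alg:template}. It charges a subroutine a price $\mu_t$ per unit of violation. The total charge $W_t$ enters the regret bound with a negative sign, so it can be spent on raising the price. The profile determines how fast the price may rise.

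\begin{algorithm}[h]
\caption{Pricing Template for COCO}\label{alg:template}
\begin{algorithmic}[1]
\REQUIRE A subroutine $\mathcal A$ and the price function $m(\cdot)$ of Eqn.~\eqref{eq:price}. Set $W_0=0$.
\FOR{$t=1:T$}
\STATE Announce the price $\mu_t=m(W_{t-1})$ to $\mathcal A$ and play its action $x_t$.
\STATE Pass the feedback to $\mathcal A$, which reports a measure of violation $v_t\in[0,1]$.
\STATE Set $W_t=W_{t-1}+\mu_tv_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Our Contribution}
\begin{enumerate}
\item For every profile, a first-order algorithm has regret $O(\rho_p)$ and CCV $O(\sqrt{TM})$ (Theorem~\ref{thm:first}). One choice of profile keeps the CCV of \eqref{eq:old2} and lowers its regret to $O(\sqrt{pT})$ for all $p\le\sqrt T/\ln T$. Note that the regret bound in \eqref{eq:old2} is vacuous for $p\ge\sqrt T$.
\item With full feedback, the CCV can be made $\tilde O(\sqrt d\,M)$ while the regret remains dimension-free (Theorem~\ref{thm:second}). For fixed $d$, this lowers the CCV in \eqref{eq:old2} to $\tilde O(\sqrt T+p^\star)$. It also gives $O(\sqrt T)$ static regret with $O(\log^2T)$ CCV.
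\item When the constrained minimizers are unique, we lower the CCV in \eqref{eq:old1} to the optimal $O(1+\Path^\star)$ (Theorem~\ref{thm:third}). The same algorithm satisfies \eqref{eq:old1} on all instances, without the $\log\log T$ factors.
\item For every profile, we prove a CCV lower bound of order $\min\{\sqrt{TM},\sqrt d\,M\}$, after scaling the profile by a constant and, if $d<2T$, omitting one term of $\Lambda$ (Theorem~\ref{thm:lower}). This resolves the lower-bound problem of \citet{ss}.
\end{enumerate}

\subsection{Related Works}

\paragraph{COCO with Static Regret Guarantees:}
\citet{guo} obtained $O(\sqrt T)$ regret with $O(T^{3/4})$ CCV. \citet{sv24} reduced the CCV to $O(\sqrt T\log T)$ and proved an $\Omega(\sqrt T)$ lower bound in high dimension. Our price function generalizes their exponential Lyapunov function. Later work used the geometry of the feasible sets. Gradient descent with projections onto these sets has constant CCV for $d=1$ \citep{vs25} and $O(T^{1/3})$ CCV for $d=2$ \citep{bmva}. In general its CCV is $O(\sqrt T)$ with a dimension-dependent constant \citep{sarkar26}, and can be $\Omega(T^{(d-1)/(2d)})$ \citep{bmvb}. \citet{sc} bound both regret and CCV by $O(\sqrt{dT\log(1+d)})$. \citet{sv25} trade $\tilde O(\sqrt{dT}+T^\beta)$ regret for $\tilde O(dT^{1-\beta})$ CCV. For general convex costs and $d\ge2$, we know of no earlier algorithm with $\tilde O(\sqrt T)$ regret and subpolynomial CCV.

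\paragraph{Dynamic Regret in OCO and COCO:}
Without constraints, the minimax universal dynamic regret is $\Theta(\sqrt{pT})$ \citep{ader}. We use the geometric grid of experts from that paper. With constraints, \citet{lj} treat a known path length, and \citet{sarkar25} adapt to the path length of the minimizers by computing it online. The closest work to ours is \citet{ss}. From it we take the use of a gradient-adaptive dynamic regret subroutine and the distance penalty of Section~\ref{sec:third}. Squared violations, which we use in Section~\ref{sec:first}, were studied for fixed constraints by \citet{yuan}. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Feedback\\
\midrule
\multicolumn{4}{l}{\emph{Static regret, with common feasibility}}\\
\citet{sv24} & $\sqrt T$ & $\sqrt T\log T$ & first-order\\
\citet{sc} & $\sqrt{dT\log(1+d)}$ & $\sqrt{dT\log(1+d)}$ & full\\
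\citet{bmva}, $d=2$ & $\sqrt T$ & $T^{1/3}$ & full\\
\textbf{Theorem~\ref{thm:first}} & $\sqrt T$ & $\sqrt{T\log T}$ & first-order\\
\textbf{Theorem~\ref{thm:second}} & $\sqrt T$ & $\kappa\log T$ & full\\
\midrule
\multicolumn{4}{l}{\emph{Universal dynamic regret, without common feasibility}}\\
\citet{ss} & $p\sqrt T$ & $T^{3/4}+\sqrt{p^\star T}$ & first-order\\
\textbf{Theorem~\ref{thm:first}} & $\sqrt{pT}\ ^\dagger$ & $T^{3/4}+\sqrt{p^\star T}$ & first-order\\
\textbf{Theorem~\ref{thm:second}} & $\sqrt{pT}\ ^\dagger$ & $\kappa(\sqrt T+p^\star)$ & full\\
\citet{ss} & $\sqrt{pT}$ & $\sqrt{(1+\Path^\star)T}$ & full\\
\textbf{Theorem~\ref{thm:third}} & $\sqrt{pT}$ & $1+\Path^\star\ ^\ddagger$ & full\\
\bottomrule
\end{tabular}
\caption{Orders of regret and CCV for particular profiles, with $\kappa=\Theta(\sqrt{d\log T}+\log T)$. The $\log\log T$ factors of \citet{ss} are omitted. $\dagger$: for $p\le\sqrt T/\ln T$, and $p\sqrt T$ beyond. $\ddagger$: for unique minimizers.}\label{tab}
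\end{table}

\paragraph{Convex Body Chasing:}
Steiner points were used to chase nested bodies by \citet{bubeck}, and were combined with work functions to chase general bodies by \citet{argue} and \citet{sellke}. \citet{sc} use a nested chaser as a black box in COCO. The subroutine of Section~\ref{sec:work} is a regularized Gaussian variant of Sellke's functional Steiner point. It can also be read as the mean action of a perturbed leader \citep{kv,abernethy}. What we add is that its violations enter its dynamic regret bound with a large negative coefficient.

\section{Problem Statement and Performance Metrics}

The set $\X\subseteq\mathbb R^d$ is closed and convex, with Euclidean diameter at most $D$. In each of $T\ge2$ rounds, the learner plays $x_t\in\X$, after which the adversary chooses convex $G$-Lipschitz functions $f_t,g_t:\X\to\mathbb R$. The feasible sets $\X_t^\star=\{x\in\X:g_t(x)\le0\}$ are non-empty and otherwise arbitrary. The learner knows $\X$, $G$ and $T$. Under \emph{first-order feedback} it observes $g_t(x_t)$ and subgradients $\nabla f_t(x_t),\nabla g_t(x_t)$ of norm at most $G$. Under \emph{full feedback} it observes $f_t$ and $g_t$.

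We translate and rescale so that $0\in\X$ and $G=D=1$. To recover the general case, divide path lengths by $D$ and multiply the regret and CCV bounds by $GD$. Write $\dist_t(x)=\min_{y\in\X_t^\star}\|x-y\|$. For $x,y\in\X$ we then have
\begin{equation}\label{eq:trivial}
\|x\|\le1,\qquad|f_t(x)-f_t(y)|\le1,\qquad g_t^+(x)\le\dist_t(x)\le1.
\end{equation}

\begin{definition}[Comparators and Path Length]
A sequence $u=u_{1:T}$ in $\X$ has path length $\Path(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$ and \emph{size} $p(u)=1+\lceil\Path(u)\rceil\in\{1,\dots,T\}$. It is \emph{feasible} if $u_t\in\X_t^\star$ for all $t$. The least size of a feasible sequence is $p^\star$. The least path length of a sequence with $u_t\in\arg\min_{\X_t^\star}f_t$ for all $t$ is $\Path^\star$.
\end{definition}

Common feasibility is the case $p^\star=1$.

\begin{definition}[Universal Dynamic Regret and CCV]
For a feasible $u$, let
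\[
\Reg(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad\CCV=\sum_{t=1}^Tg_t^+(x_t).
\]
\end{definition}

\begin{definition}[Regret Profile]
A \emph{profile} is a non-decreasing sequence $\rho=(\rho_1,\dots,\rho_T)$ with $\sqrt{pT}\le\rho_p\le T$ for all $p$. The quantities $\Lambda=\Lambda(\rho)$ and $M$ are given by \eqref{eq:M}.
\end{definition}

The lower limit on $\rho_p$ is the minimax rate without constraints. Since $|\Reg(u)|\le T$, setting $\rho_p=T$ demands nothing for size $p$, and it adds nothing to $\Lambda$. Every profile has $\Lambda\le\frac12\ln(T^T/T!)\le T/2$.

All our algorithms are deterministic, and their guarantees hold on every sequence of functions. None of them knows $p(u)$, $p^\star$ or $\Path^\star$. They share a grid $c_i=2^{i-1}$, $1\le i\le N:=1+\lfloor\log_4T\rfloor$. For a size $p$, the index $i=1+\lfloor\log_4p\rfloor$ satisfies
\begin{equation}\label{eq:grid}
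i\le c_i\le\sqrt p<2c_i.
\end{equation}

\section{Pricing Constraint Violations}

We will construct subroutines which, when given non-decreasing prices, satisfy the \emph{priced regret inequality}
\begin{equation}\label{eq:priced}
\Reg(u)+\sum_{t=1}^T\mu_tv_t\le A\sqrt{p(u)T}+K\,p(u)\,\mu_T\qquad\text{for every feasible }u,
\end{equation}
for some $A\ge2$ and $K\ge1$. The price should be high, but low enough for the sum on the left to cancel the last term on the right, up to $\rho_{p(u)}$. Let $B$ be the largest $p$ with $\rho_p\le T/e$, and let $B=1$ if there is none. Then $B\le\max\{1,\Lambda\}\le M$. Define the non-decreasing price function
\begin{equation}\label{eq:price}
m(w)=\bigg(K\sum_{j=1}^B\frac1{\rho_j+\min\{w,T\}}\bigg)^{-1},\qquad w\ge0.
\end{equation}

\begin{lemma}\label{lem:price}
If a run of Algorithm~\ref{alg:template} satisfies \eqref{eq:priced}, then
\[
\Reg(u)\le(A+1)\rho_{p(u)}\quad\text{for every feasible }u,\qquad\text{and}\qquad\sum_{t=1}^Tv_t\le2(A+2)KM.
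\]
\end{lemma}

\begin{proof}
For $p\le B$, keep only the first $p$ terms of the sum in \eqref{eq:price}. Since $\rho$ is non-decreasing, this gives
\begin{equation}\label{eq:afford}
Kp\,m(w)\le\rho_p+\min\{w,T\}.
\end{equation}

\emph{Bounding Regret:} Let $p=p(u)$. If $p\le B$, then $Kp\mu_T\le\rho_p+W_T$ by \eqref{eq:afford}. The sum in \eqref{eq:priced} equals $W_T$, so $\Reg(u)\le A\sqrt{pT}+\rho_p\le(A+1)\rho_p$. If $p>B$, then $\Reg(u)\le T<e\rho_p\le(A+1)\rho_p$.

\emph{Bounding the violations:} Let $\bar W_t=\min\{W_t,T\}$. Using $v_t\le1$ and \eqref{eq:afford} with $p=1$, we get $\bar W_t\le\bar W_{t-1}+\mu_t\le2\bar W_{t-1}+\rho_1$. Hence $\rho_j+\bar W_t\le2(\rho_j+\bar W_{t-1})$ for all $j$, and so $m\le2\mu_t$ on $[W_{t-1},W_t]$. This interval has length $\mu_tv_t$. Therefore
\begin{equation}\label{eq:integral}
\frac12\sum_{t=1}^Tv_t\le\int_0^{W_T}\frac{dw}{m(w)}\le\int_0^T\frac{dw}{m(w)}+\frac{(W_T-T)^+}{m(T)}.
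\end{equation}
The last integral equals $K\sum_{j\le B}\ln(1+T/\rho_j)$, which is at most $K(B+\Lambda)$. For the remaining term, apply \eqref{eq:priced} to a feasible $u$ of size $p^\star$. Since $\Reg(u)\ge-T$ and $p^\star\le T$, we obtain $W_T-T\le AT+Kp^\star m(T)$. Also $T/m(T)\le KB$ by \eqref{eq:price}. Thus the right side of \eqref{eq:integral} is at most $K(\Lambda+p^\star+(A+1)B)\le(A+2)KM$.
\end{proof}

\section{COCO with First-order Feedback}\label{sec:first}

\subsection{Preliminaries: Gradient-adaptive Universal Dynamic Regret}

We need the guarantee of the \textsf{AHAG} subroutine of \citet{ss} without its $\log\log T$ factor. We get it by merging the experts two at a time along a chain, a device used in other settings by, \emph{e.g.}, \citet{dm}.

Given loss vectors $\ell_t$, let $V_t=\sum_{s\le t}\|\ell_s\|^2$. By $\mathsf{AdaGrad}(c)$ on a closed convex set we mean the update $z_{t+1}=\mathsf{Proj}(z_t-c\,\ell_t/\sqrt{V_t})$, started anywhere in the set, with no movement while $V_t=0$. The subroutine $\mathsf{Cascade}$ maintains points $z_t^i\in\X$ for $i\le N$ and numbers $\alpha_t^i\in[0,1]$ for $i<N$. It sets
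\[
y_t^N=z_t^N,\qquad y_t^i=(1-\alpha_t^i)z_t^i+\alpha_t^iy_t^{i+1}\quad(i<N),
\]
and plays $x_t=y_t^1$. On receiving $\ell_t$, it updates $z^i$ by $\mathsf{AdaGrad}(c_i)$ on $\X$ with loss $\ell_t$. It updates $\alpha^i$ by $\mathsf{AdaGrad}(1)$ on $[0,1]$ with the scalar loss $\ip{\ell_t}{y_t^{i+1}-z_t^i}$.

\begin{lemma}\label{lem:cascade}
For all $\ell_1,\dots,\ell_T\in\mathbb R^d$ and every sequence $u$ in $\X$, $\mathsf{Cascade}$ satisfies
\[
\sum_{t=1}^T\ip{\ell_t}{x_t-u_t}\le4\sqrt{p(u)V_T}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cascade}.

\subsection{The First COCO Algorithm: Design and Analysis}

We run $\mathsf{Cascade}$ on the surrogate costs $\hat f_t=f_t+\mu_t(g_t^+)^2$. A round takes one query at $x_t$ and $O(\log T)$ projections onto the fixed set $\X$.

\begin{algorithm}[h]
\caption{The First COCO Algorithm}\label{alg:first}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:template} with $K=16$, $v_t=(g_t^+(x_t))^2$, and $\mathcal A=\mathsf{Cascade}$ on the vectors
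\[\ell_t=\nabla f_t(x_t)+2\mu_t\,g_t^+(x_t)\nabla g_t(x_t).\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and CCV for Algorithm~\ref{alg:first}]\label{thm:first}
For every profile $\rho$ and every feasible $u$,
\[
\Reg(u)\le5\rho_{p(u)},\qquad\sum_{t=1}^T\big(g_t^+(x_t)\big)^2\le192M,\qquad\CCV\le14\sqrt{TM}.
\]
\end{theorem}

\begin{proof}
Let $p=p(u)$. Convexity and $g_t(u_t)\le0$ give $\ip{\nabla g_t(x_t)}{x_t-u_t}\ge g_t(x_t)$. Hence
\[
\ip{\ell_t}{x_t-u_t}\ge f_t(x_t)-f_t(u_t)+2\mu_tv_t.
\]
Summing over $t$, we obtain
\[
\Reg(u)+2W_T\overset{(a)}\le4\sqrt{pV_T}\overset{(b)}\le4\sqrt{pT}+8\sqrt{p\mu_TW_T}\overset{(c)}\le4\sqrt{pT}+16p\mu_T+W_T.
\]
Here (a) is Lemma~\ref{lem:cascade}. Step (b) uses $\|\ell_t\|\le1+2\mu_t\sqrt{v_t}$, the triangle inequality in $\mathbb R^T$, and $\sum_t\mu_t^2v_t\le\mu_TW_T$. Step (c) is the AM--GM inequality. Thus \eqref{eq:priced} holds with $A=4$ and $K=16$, and Lemma~\ref{lem:price} gives the first two claims. The third follows by Cauchy--Schwarz.
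\end{proof}

\section{COCO with Full Feedback}

The factor $\sqrt T$ in the last bound comes from passing from squared violations to violations. We now prove \eqref{eq:priced} directly for $v_t=\dist_t(x_t)$, with $K=\tilde O(\sqrt d)$.

\subsection{Preliminaries: A Smoothed Work Function Subroutine}\label{sec:work}

Set
\[
\tau=2\sqrt{\ln(4T)},\qquad\sigma=\frac1{\sqrt d+\tau},\qquad\kappa=\frac\tau\sigma=2\sqrt{d\ln(4T)}+4\ln(4T).
\]
In this subsection $\E$ denotes integration over $\xi\sim\mathcal N(0,\sigma^2I_d)$. The subroutine $\mathsf{SWF}$ receives a parameter $\lambda_t>0$ at the start of round $t$. It maintains the \emph{work function} on $\X$ defined by $H_1=0$ and
\begin{equation}\label{eq:work}
H_{t+1}(x)=\min_{y\in\X_t^\star}\big\{H_t(y)+f_t(y)+2\lambda_t\|x-y\|\big\},
\end{equation}
and it plays
\begin{equation}\label{eq:play}
z_t=\E\Big[\arg\min_{x\in\X}\Big\{H_t(x)+\frac{\lambda_t}2\|x-\xi\|^2\Big\}\Big]\in\X.
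\end{equation}
Partial minimization preserves convexity, so by induction $H_{t+1}$ is convex and $2\lambda_t$-Lipschitz. In particular, the minimizer in \eqref{eq:play} is unique. The action $z_t$ is deterministic, so $f_t$, $g_t$ and $\lambda_t$ do not depend on $\xi$.

We use three standard facts.
\begin{itemize}
\item[(F1)] Let $h$ be continuous and convex on a non-empty compact convex set $C$. The Moreau envelope $\xi\mapsto\min_{x\in C}\{h(x)+\frac\lambda2\|x-\xi\|^2\}$ is continuously differentiable, with gradient $\lambda(\xi-x(\xi))$, where $x(\xi)$ is the minimizer.
\item[(F2)] If $\Delta$ is continuously differentiable with bounded gradient, then $\E[\xi\,\Delta(\xi)]=\sigma^2\,\E\nabla\Delta(\xi)$ (Gaussian integration by parts).
\item[(F3)] For $r\ge0$, $\Pr(\|\xi\|/\sigma>\sqrt d+r)\le e^{-r^2/2}$ (Gaussian concentration).
\end{itemize}

\begin{lemma}\label{lem:swf}
If $\kappa\le\lambda_1\le\dots\le\lambda_T$, then for every feasible $u$,
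\[
\sum_{t=1}^T\big(f_t(z_t)-f_t(u_t)\big)+\sum_{t=1}^T\Big(\frac{\lambda_t}\kappa-1\Big)\dist_t(z_t)\le2p(u)\lambda_T+\frac T{2\lambda_1}.
\]
\end{lemma}

\begin{proof}
Put $\lambda_{T+1}=\lambda_T$ and $\Psi_t(\xi)=\min_{x\in\X}\{H_t(x)+\frac{\lambda_t}2\|x-\xi\|^2\}$. We show that the growth of $\E\Psi_t$ pays for both the cost and the violation.

Fix $t\le T$. Write $\lambda=\lambda_t$ and $F_\xi(x)=H_t(x)+\frac\lambda2\|x-\xi\|^2$. Let $a=a(\xi)$ and $b=b(\xi)$ minimize $F_\xi$ over $\X$ and over $\X_t^\star$, respectively. Define
\[
\Delta(\xi)=F_\xi(b)-F_\xi(a)\ge0,\qquad s=\|\E a-\E b\|.
\]
We have $\E a=z_t$ and $\E b\in\X_t^\star$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:s}
\dist_t(z_t)\le s,\qquad\E f_t(b)\ge f_t(\E b)\ge f_t(z_t)-s.
\end{equation}

\emph{Step 1: bounding $s$ by $\E\Delta$.} The function $\Delta$ is a difference of two Moreau envelopes. By (F1), $\nabla\Delta=\lambda(a-b)$, which is bounded. Choose a unit vector $\theta$ with $\ip\theta{\E a-\E b}=s$, and let $Z=\ip\theta\xi/\sigma\sim\mathcal N(0,1)$. By (F2), $\Delta\ge0$ and Cauchy--Schwarz,
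\[
\sigma\lambda s=\E[Z\Delta]\le\tau\,\E\Delta+\sqrt{\E\Delta^2}\,\sqrt{\E\big[((Z-\tau)^+)^2\big]}.
\]
On $\X$, the function $H_t$ is $2\lambda$-Lipschitz and $\frac12\|\cdot-\xi\|^2$ is $(1+\|\xi\|)$-Lipschitz. Hence $\Delta\le\lambda(3+\|\xi\|)$. Since $\E\|\xi\|^2=\sigma^2d\le1$, we get $\sqrt{\E\Delta^2}\le4\lambda$. Moreover,
\[
\E\big[((Z-\tau)^+)^2\big]=\int_0^\infty r^2\,\frac{e^{-(r+\tau)^2/2}}{\sqrt{2\pi}}\,dr\le e^{-\tau^2/2}=\frac1{(4T)^2}.
\]
So $\sigma\lambda s\le\tau\E\Delta+\lambda/T$. Dividing by $\tau\ge2$ yields
\begin{equation}\label{eq:step1}
\E\Delta\ge\frac\lambda\kappa\,s-\frac\lambda{2T}.
\end{equation}

\emph{Step 2: growth of the potential.} For $x\in\X$ and $y\in\X_t^\star$,
\begin{align*}
H_t(y)+f_t(y)&+2\lambda\|x-y\|+\tfrac\lambda2\|x-\xi\|^2\\
&\overset{(a)}\ge F_\xi(y)+f_t(y)-\lambda(\|\xi\|-1)^+\\
&\overset{(b)}\ge F_\xi(b)+f_t(b)+\tfrac\lambda2\|y-b\|^2-\|y-b\|-\lambda(\|\xi\|-1)^+\\
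&\overset{(c)}\ge\Psi_t(\xi)+\Delta(\xi)+f_t(b)-\tfrac1{2\lambda}-\lambda(\|\xi\|-1)^+.
\end{align*}
Step (a) uses the Lipschitz bound on $\frac12\|\cdot-\xi\|^2$ and $\|x-y\|\le1$. Step (b) uses that $b$ minimizes the $\lambda$-strongly convex function $F_\xi$ over $\X_t^\star$, and that $f_t$ is $1$-Lipschitz. Step (c) minimizes the quadratic in $\|y-b\|$. Since $\lambda_{t+1}\ge\lambda$, the minimum of the first line over $x$ and $y$ is at most $\Psi_{t+1}(\xi)$. By (F3) and $1/\sigma=\sqrt d+\tau$,
\[
\E(\|\xi\|-1)^+\le\sigma\int_\tau^\infty e^{-r^2/2}\,dr\le e^{-\tau^2/2}\le\frac1{2T}.
\]
Taking expectations and using \eqref{eq:s}, \eqref{eq:step1} and $\lambda\ge\kappa$, we obtain
\begin{equation}\label{eq:step2}
\E\Psi_{t+1}-\E\Psi_t\ge f_t(z_t)+\Big(\frac{\lambda_t}\kappa-1\Big)\dist_t(z_t)-\frac1{2\lambda_t}-\frac{\lambda_t}T.
\end{equation}

\emph{Step 3: comparison with $u$.} Put $u_{T+1}=u_T$. Choosing $y=u_t$ in \eqref{eq:work} gives
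\[
H_{t+1}(u_{t+1})\le H_t(u_t)+f_t(u_t)+2\lambda_T\|u_{t+1}-u_t\|.
\]
Also $\E\|u_T-\xi\|^2\le1+\sigma^2d\le2$. Hence $\E\Psi_{T+1}\le\sum_tf_t(u_t)+2\lambda_T\Path(u)+\lambda_T$, while $\Psi_1\ge0$. Summing \eqref{eq:step2} over $t$ bounds the left side of the lemma by $2\lambda_T(1+\Path(u))+T/(2\lambda_1)$.
\end{proof}

We combine several copies of $\mathsf{SWF}$ through the standard second-order bound for exponential weights. A proof is included in Appendix~\ref{app:hedge}.

\begin{lemma}\label{lem:hedge}
Let $\pi$ be a probability vector with positive entries, let $h_{t,i}\ge0$, and let $\eta_1\ge\dots\ge\eta_T>0$. Define probability vectors by $w_{t,i}\propto\pi_i\exp(-\eta_t\sum_{s<t}h_{s,i})$. Then for every $i$,
\[
\sum_{t=1}^T\sum_jw_{t,j}\Big(h_{t,j}-\frac{\eta_t}2h_{t,j}^2\Big)\le\sum_{t=1}^Th_{t,i}+\frac{\ln(1/\pi_i)}{\eta_T}.
\]
\end{lemma}

\subsection{The Second COCO Algorithm: Design and Analysis}

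\begin{algorithm}[h]
\caption{The Second COCO Algorithm}\label{alg:second}
\begin{algorithmic}[1]
\STATE Define $m$ by \eqref{eq:price} with $K=7\kappa$. If $m(0)<1$, run Algorithm~\ref{alg:first}. Otherwise run Algorithm~\ref{alg:template} with the subroutine whose round $t$ is as follows.
\STATE For each $i\le N$, obtain $z_t^i$ from the $i$th copy of $\mathsf{SWF}$, with $\lambda_t^i=\sqrt T/c_i+3\kappa\mu_t$.
\STATE Play $x_t=\sum_iw_{t,i}z_t^i$, with $w_t$ as in Lemma~\ref{lem:hedge} for $\pi_i\propto2^{-i}$ and $\eta_t=1/(\sqrt T+4\mu_t)$.
\STATE Set $h_{t,i}=f_t(z_t^i)-\min_\X f_t+2\mu_t\dist_t(z_t^i)$ and report $v_t=\dist_t(x_t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and CCV for Algorithm~\ref{alg:second}]\label{thm:second}
For every profile $\rho$ and every feasible $u$,
\[
\Reg(u)\le7\rho_{p(u)},\qquad\CCV\le196\,\kappa M=O\big((\sqrt{d\log T}+\log T)\,M\big).
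\]
\end{theorem}

\begin{proof}
Suppose first that $m(0)<1$. Then $1<7\kappa\sum_{j\le B}(jT)^{-1/2}\le14\kappa\sqrt{B/T}$, so $\sqrt T<14\kappa\sqrt M$. Both claims now follow from Theorem~\ref{thm:first}.

Otherwise $1\le\mu_1\le\dots\le\mu_T$. Let $p=p(u)$ and choose $i$ as in \eqref{eq:grid}. Since $\lambda_t^i/\kappa-1\ge2\mu_t$, Lemma~\ref{lem:swf} gives
\begin{align}
\sum_t\big(f_t(z_t^i)-f_t(u_t)+2\mu_t\dist_t(z_t^i)\big)
&\le\Big(\frac{2p}{c_i}+\frac{c_i}2\Big)\sqrt T+6\kappa p\mu_T\nonumber\\
&\le4.25\sqrt{pT}+6\kappa p\mu_T,\label{eq:expert}
\end{align}
where we used $2r+1/(2r)\le4.25$ for $r=\sqrt p/c_i\in[1,2]$.

By \eqref{eq:trivial}, $h_{t,j}^2\le2+8\mu_t^2\dist_t(z_t^j)$. Hence $\frac{\eta_t}2h_{t,j}^2\le T^{-1/2}+\mu_t\dist_t(z_t^j)$. By the convexity of $f_t$ and $\dist_t$,
\[
\sum_jw_{t,j}\Big(h_{t,j}-\frac{\eta_t}2h_{t,j}^2\Big)\ge f_t(x_t)-\min_\X f_t+\mu_tv_t-T^{-1/2}.
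\]
Also $\ln(1/\pi_i)\le i\ln2\le0.7\sqrt p$. Lemma~\ref{lem:hedge} and \eqref{eq:expert} therefore yield
\begin{align*}
\Reg(u)+\sum_t\mu_tv_t&\le4.25\sqrt{pT}+6\kappa p\mu_T+0.7\sqrt p\,(\sqrt T+4\mu_T)+\sqrt T\\
&\le6\sqrt{pT}+7\kappa p\mu_T,
\end{align*}
as $\kappa\ge4$. This is \eqref{eq:priced} with $A=6$ and $K=7\kappa$. Lemma~\ref{lem:price} gives $\Reg(u)\le7\rho_p$ and $\CCV\le\sum_tv_t\le112\kappa M$.
\end{proof}

\paragraph{Computational aspects:}
For a given $\xi$, the minimization in \eqref{eq:play} is a convex program over a path of $t$ points. Algorithm~\ref{alg:second} uses the exact Gaussian mean of its solution. It is much heavier than Algorithm~\ref{alg:first}, and we make no claim about its running time.

\subsection{The Third COCO Algorithm: Slowly Moving Minimizers}\label{sec:third}

We now improve \eqref{eq:old1}. After round $t$, the learner computes some $x_t^\star\in\arg\min_{\X_t^\star}f_t$. Playing the previous minimizer is a well-known way to control worst-case dynamic regret. Algorithm~\ref{alg:third} interleaves this strategy with a base algorithm and keeps their expenses balanced, as is common in competitive analysis.

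\begin{algorithm}[h]
\caption{The Third COCO Algorithm}\label{alg:third}
\begin{algorithmic}[1]
\STATE Fix any $x_0^\star\in\X$ and set $Y_0=Z_0=0$. In every round, simulate a base algorithm on the cost $\tilde f_t=(f_t+2\dist_t)/3$ and the constraint $\dist_t$. Call its action $z_t$.
\STATE If $Y_{t-1}\le Z_{t-1}$, play $x_t=x_{t-1}^\star$. Then set $Y_t=Y_{t-1}+\|x_t^\star-x_{t-1}^\star\|$ and $Z_t=Z_{t-1}$.
\STATE Otherwise play $x_t=z_t$. Then set $Z_t=Z_{t-1}+\dist_t(z_t)$ and $Y_t=Y_{t-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and CCV for Algorithm~\ref{alg:third}]\label{thm:third}
Let the base algorithm be $\mathsf{Cascade}$ with $\ell_t=\nabla\tilde f_t(z_t)$. Then for every feasible $u$,
\[
\Reg(u)\le13\sqrt{p(u)T},\qquad\CCV\le\min\Big\{3+2\Path(x^\star_{1:T}),\ 25\sqrt{(2+\Path^\star)T}\Big\}.
\]
In particular, $\CCV\le3+2\Path^\star$ if the constrained minimizers are unique.
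\end{theorem}

\begin{proof}
Each round increases the smaller counter by at most $1$, so $|Y_t-Z_t|\le1$ for all $t$. Comparing $x_t^\star$ with the projection of $z_t$ onto $\X_t^\star$ gives
\begin{equation}\label{eq:proj}
f_t(x_t^\star)\le f_t(z_t)+\dist_t(z_t).
\end{equation}
The function $\tilde f_t$ is convex and $1$-Lipschitz, and it equals $f_t/3$ on $\X_t^\star$. By Lemma~\ref{lem:cascade}, for feasible $u$,
\begin{equation}\label{eq:base}
\sum_t\big(f_t(z_t)+2\dist_t(z_t)-f_t(u_t)\big)\le12\sqrt{p(u)T}.
\end{equation}

\emph{Bounding CCV:} In either type of round, $\dist_t(x_t)$ is at most the increase of $Y+Z$. Therefore
\begin{equation}\label{eq:balance}
\CCV\le1+2\min\{Y_T,Z_T\}\le1+2\min\Big\{1+\Path(x_{1:T}^\star),\ \sum_t\dist_t(z_t)\Big\}.
\end{equation}
Take $u$ in \eqref{eq:base} to be a shortest sequence of constrained minimizers. Then \eqref{eq:proj} gives $\sum_t\dist_t(z_t)\le12\sqrt{(2+\Path^\star)T}$, and the CCV bound follows.

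\emph{Bounding Regret:} Let $J$ be the set of rounds with $Y_{t-1}\le Z_{t-1}$. For $t\in J$, Eqn.~\eqref{eq:proj} gives $f_t(x_t)\le f_t(z_t)+\dist_t(z_t)+(Y_t-Y_{t-1})$. Since $Y_T\le1+Z_T=1+\sum_{t\notin J}\dist_t(z_t)$, we get
\begin{equation}\label{eq:cost}
\sum_tf_t(x_t)\le1+\sum_t\big(f_t(z_t)+\dist_t(z_t)\big).
\end{equation}
Combining this with \eqref{eq:base} proves the regret bound.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:balance} and \eqref{eq:cost} hold for any base algorithm. Taking Algorithm~\ref{alg:first} or~\ref{alg:second} as the base adds the guarantee $\CCV\le3+2\Path(x_{1:T}^\star)$ to Theorem~\ref{thm:first} or~\ref{thm:second}, and changes their regret and CCV bounds only by constant factors.
\end{remark}

\begin{remark}
The linear dependence on $\Path^\star$ is necessary. Let $\X=[-\frac12,\frac12]$ and $g_t(x)=|x-s_t|$, where $s_1,\dots,s_q$ are independent and uniform on $\{\pm\frac12\}$, and $s_t=s_q$ for $t>q$. The minimizers are unique, $\Path^\star\le q-1$, and every algorithm has expected CCV at least $q/2$.
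\end{remark}

\section{Simultaneous Lower Bounds for Regret and CCV}

Let $I=\{1,\dots,T\}$ if $d\ge2T$, and $I=\{2,\dots,T\}$ otherwise. Define
\[
\Lambda^-(\rho)=\sum_{p\in I}\Big(\ln\frac T{256\rho_p}\Big)^+,\qquad\psi(y)=\min\{\sqrt{Ty},\ \sqrt d\,y\}.
\]
The function $\psi$ is increasing and concave with $\psi(0)=0$, and hence subadditive.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\X$ be the ball of radius $1/2$ about the origin of $\mathbb R^d$, and let $\rho$ be a profile. Consider any algorithm, possibly randomized and with full feedback. Suppose that on every fixed instance with a common feasible point, it satisfies $\E\,\Reg(u)\le\rho_{p(u)}$ for all feasible $u$. Then for each $q\in\{1,\dots,T\}$, there is a fixed instance with affine costs and constraints and with $p^\star\le q$ on which
\[
\E\,\CCV\ge\tfrac1{99}\,\psi\big(q+\Lambda^-(\rho)\big).
\]
\end{theorem}

\begin{proof}
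We give two finitely supported distributions over instances with $p^\star\le q$. They force expected CCV at least $\psi(\Lambda^-)/96$ and $\psi(q)/3$, respectively. By subadditivity, the larger of these is at least $\psi(q+\Lambda^-)/99$.

The first distribution has stages with geometrically growing stakes. The learner must collect reward in every stage, because the game might end there. A stop-or-continue argument of this kind is used by \citet{sc} to bound movement in nested sets. The second distribution repeats the usual random-sign construction; \emph{cf.} \citet{bubeck,sv24}. We write $x^{(i)}$ for the $i$th coordinate of $x$.

\emph{Parameters.} For $j\ge1$, let $r_j=T/16^{j+1}$ and $b_j=|\{p\in I:\rho_p\le r_j\}|$. Then
\[
S:=\sum_{j\ge1}b_j=\sum_{p\in I}\big(\lfloor\log_{16}(T/\rho_p)\rfloor-1\big)^+
\qquad\text{satisfies}\qquad\Lambda^-/3\le S\le\Lambda\le T.
\]
If $S=0$, the first bound is trivial, so assume $S\ge1$. Set
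\[
n=\lfloor T/S\rfloor\ge\frac T{2S},\qquad k=\min\{d,2n\},\qquad J=\{j\ge1:b_j\ge2^{-j-1}S\}.
\]
Then $|J|\le S$ and $\sum_{j\in J}b_j\ge S/2$. For $j\in J$, let $\epsilon_j=16r_j/(b_jn)$. Since $b_jn\ge2^{-j-2}T$, we have $\epsilon_j\le4\cdot8^{-j}\le1$. Choose sets $C_j$ of $k$ coordinates. If $d\ge2T$, take them pairwise disjoint, which is possible because $k|J|\le2nS\le2T$. Otherwise take them all equal.

\emph{The first distribution.} There is one stage for each $j\in J$, played in decreasing order of $j$. Stage $j$ consists of $b_j$ blocks of $n$ rounds. In each of its rounds, the cost is
\[
f_t(x)=-\frac{\epsilon_j}{\sqrt k}\sum_{i\in C_j}x^{(i)}.
\]
The constraint is drawn independently in each round. For each $i\in C_j$ it is $g_t(x)=x^{(i)}$ with probability $1/(2n)$, and with the remaining probability it is $g_t=0$. The stages take at most $Sn\le T$ rounds, and $f_t=g_t=0$ afterwards. The origin is always feasible.

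Let $\Gamma_j=-\E\sum_{t\in\text{stage }j}f_t(x_t)$ be the learner's expected reward in stage $j$. Since $\|x_t\|\le1/2$, we have $\Gamma_j\le\epsilon_jb_jn/2=8r_j$.

\emph{Low regret forces $\Gamma_j\ge2r_j$.} Fix $j\in J$, and replace all functions after stage $j$ by zero. This does not affect the play up to the end of stage $j$. Define a comparator $u$ for this truncated instance as follows. Within a block of stage $j$, it equals $1/(2\sqrt k)$ on the coordinates of $C_j$ that no constraint of the block selects, and $0$ on all other coordinates. After stage $j$ it stays put. Before stage $j$ there are two cases.
\begin{itemize}
\item If $d\ge2T$, it sits at its value for the first block of stage $j$. Then $p(u)\le b_j$.
\item If $d<2T$, it sits at the origin. Then $p(u)\le b_j+1$.
\end{itemize}
In both cases $u$ is feasible and has zero cost outside stage $j$. Moreover $\rho_{p(u)}\le r_j$, by the monotonicity of $\rho$ and the definitions of $I$ and $b_j$.

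A coordinate is selected within a block with probability at most $n/(2n)=1/2$. So the expected reward of $u$ is at least $\epsilon_jb_jn/4=4r_j$. Averaging the regret guarantee over the truncated instances gives
\[
r_j\ge4r_j-\Gamma_j-\sum_{l\in J,\,l>j}\Gamma_l\ge4r_j-\Gamma_j-\tfrac8{15}r_j.
\]
Hence $\Gamma_j\ge2r_j$.

\emph{Reward forces violation.} Return to the untruncated distribution. Since $g_t$ is independent of $x_t$, the expected violation in stage $j$ equals
\[
\frac1{2n}\,\E\sum_{t\in\text{stage }j}\ \sum_{i\in C_j}\big(x_t^{(i)}\big)^+\ge\frac{\sqrt k}{2n\epsilon_j}\,\Gamma_j\ge\frac{\sqrt k\,b_j}{16}.
\]
Summing over $j\in J$ and using $k\ge\min\{d,T/S\}$, we get
\[
\E\,\CCV\ge\frac{\sqrt k\,S}{32}\ge\frac{\psi(S)}{32}\ge\frac{\psi(\Lambda^-)}{96}.
\]

\emph{The second distribution.} Now let $k=\min\{d,\lfloor T/q\rfloor\}$ and $f_t=0$. Use $q$ blocks of $k$ rounds, followed by zero constraints. In the $i$th round of a block, let $g_t(x)=\frac1{2\sqrt k}-s_tx^{(i)}$, where the $s_t$ are independent uniform signs. The point of $\X$ whose first $k$ coordinates are the block's signs divided by $2\sqrt k$ is feasible throughout that block. Hence $p^\star\le q$. In each of these rounds, $\E g_t^+(x_t)\ge\E g_t(x_t)=1/(2\sqrt k)$. Thus $\E\,\CCV\ge q\sqrt k/2\ge\psi(q)/3$.
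\end{proof}

\paragraph{Comparison between the upper and lower bounds:}
Suppose some algorithm has regret at most $\rho$ on the ball, and CCV at most $Q$ whenever $p^\star\le q$. The sequence $\rho'_p=\min\{256\rho_p,T\}$ is a profile. If $d\ge2T$, then $\Lambda(\rho')=\Lambda^-(\rho)$ and $\psi(y)=\sqrt{Ty}$ for $y\ge1$. So Algorithm~\ref{alg:first}, run with $\rho'$, has regret $O(\rho)$ and CCV $O(Q)$ on these instances, with absolute constants. For any $d$, we have $\Lambda(\rho')\le\Lambda^-(\rho)+\frac12\ln T$ and $\kappa=O(\sqrt d\log T)$. So one of Algorithms~\ref{alg:first} and~\ref{alg:second} has regret $O(\rho)$ and CCV $O(Q\log^2T)$.

We finish by evaluating the bounds for specific profiles. The lower bounds below are worst-case statements on the ball.

\begin{corollary}[Static Regret]
Under common feasibility, $O(\sqrt T)$ static regret is attained with CCV $O(\sqrt{T\log T})$ by Algorithm~\ref{alg:first}, and with CCV $O(\sqrt d\log^{3/2}T+\log^2T)$ by Algorithm~\ref{alg:second}. If $d\ge2T$, every algorithm with static regret $O(T^\beta)$, for a fixed $\beta<1$, has CCV $\Omega(\sqrt{T\log T})$.
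\end{corollary}

\begin{proof}
Let $\rho_p=T$ for $p\ge2$. With $\rho_1=\sqrt T$ we have $M=1+\frac12\ln T$. For the lower bound we may assume $\beta\ge1/2$. Then $\rho_1=\Theta(T^\beta)$ gives $\Lambda^-=(1-\beta)\ln T-O(1)$.
\end{proof}

\begin{corollary}[Universal Dynamic Regret]\leavevmode
\begin{enumerate}
\item[(a)] There is a profile for which Algorithms~\ref{alg:first} and~\ref{alg:second} have regret $O(\sqrt{pT})$ for $p\le\sqrt T/\ln T$ and $O(p\sqrt T)$ for all $p$. Their CCV is then $O(T^{3/4}+\sqrt{p^\star T})$ and $O(\kappa(\sqrt T+p^\star))$, respectively.
\item[(b)] For any $L\in\{1,\dots,T\}$, they attain regret $O(\sqrt{pT})$ for all $p\le L$ with $M\le p^\star+\frac L2\ln(eT/L)$.
\item[(c)] Even when $p^\star=1$, regret $O(p\sqrt T)$ for all $p$ forces CCV $\Omega(T^{3/4})$ if $d\ge2T$, and $\Omega(\sqrt T)$ in every dimension. Regret $O(\sqrt{pT})$ for all $p$ forces CCV $\Omega(T)$ in every dimension.
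\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $\rho_p=\sqrt{pT}$ if $p\le\sqrt T/\ln T$, and $\rho_p=\min\{p\sqrt T,T\}$ otherwise. Then $\Lambda\le\frac12\sqrt T+\int_0^{\sqrt T}\ln(\sqrt T/y)\,dy=\frac32\sqrt T$.

For (b), let $\rho_p=\sqrt{pT}$ if $p\le L$ and $\rho_p=T$ otherwise, and use $L!\ge(L/e)^L$.

For (c), let $C\ge1$ be a constant. If $\rho_p=\min\{Cp\sqrt T,T\}$, each $p$ with $2\le p\le\sqrt T/(256eC)$ contributes at least $1$ to $\Lambda^-$. If $\rho_p=\min\{C\sqrt{pT},T\}$, so does each $p$ with $2\le p\le T/(256eC)^2$. Now apply Theorem~\ref{thm:lower} with $q=1$.
\end{proof}

\section{Conclusion}

The trade-off between universal dynamic regret and constraint violation is governed by $M=p^\star+\sum_p\ln(T/\rho_p)$. Allowing a constant factor in the regret, the optimal violation is $\Theta(\sqrt{TM})$ in high dimension and $\tilde\Theta(\min\{\sqrt{TM},\sqrt d\,M\})$ in general. Two questions remain open: the exact logarithmic factors in low dimension, and whether the $\tilde O(\sqrt d\,M)$ bound can be attained by a fast first-order algorithm.

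\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cascade}}\label{app:cascade}

We first recall the analysis of $\mathsf{AdaGrad}(c)$ on a set of diameter at most $1$; \emph{cf.} \citet{zinkevich,ss}. Initial rounds with $V_t=0$ contribute no regret and may be discarded. Let $\eta_t=c/\sqrt{V_t}$, $u_{T+1}=u_T$, and $a_t=\|z_t-u_t\|^2\le1$. Projection is non-expansive, and $\|z_{t+1}-u_t\|^2\ge a_{t+1}-2\|u_{t+1}-u_t\|$. Hence
\[
2\ip{\ell_t}{z_t-u_t}\le\frac{a_t-a_{t+1}+2\|u_{t+1}-u_t\|}{\eta_t}+\eta_t\|\ell_t\|^2.
\]
Since $\eta_t$ is non-increasing, summation by parts gives $\sum_t(a_t-a_{t+1})/\eta_t\le1/\eta_T$. Also $\|\ell_t\|^2/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$. Therefore
\begin{equation}\label{eq:adagrad}
\sum_t\ip{\ell_t}{z_t-u_t}\le\Big(\frac{1+2\Path(u)}{2c}+c\Big)\sqrt{V_T}.
\end{equation}

For a sequence $y$, write $\mathcal L(y)=\sum_t\ip{\ell_t}{y_t}$. Let $p=p(u)$ and choose $i$ as in \eqref{eq:grid}. By \eqref{eq:adagrad},
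\[
\mathcal L(z^i)-\mathcal L(u)\le(p/c_i+c_i)\sqrt{V_T}\le\tfrac52\sqrt{pV_T}.
\]
The scalar losses given to $\alpha^j$ have absolute value at most $\|\ell_t\|$. Applying \eqref{eq:adagrad} on $[0,1]$, with $c=1$ and the constant comparators $0$ and $1$, gives
\[
\mathcal L(y^j)\le\min\{\mathcal L(z^j),\mathcal L(y^{j+1})\}+\tfrac32\sqrt{V_T}\qquad(j<N).
\]
Using this at most $i$ times, and $y^N=z^N$, we get $\mathcal L(y^1)-\mathcal L(z^i)\le\frac32i\sqrt{V_T}\le\frac32\sqrt{pV_T}$. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

Let $\phi_t(\eta)=-\frac1\eta\ln\sum_j\pi_j\exp(-\eta\sum_{s\le t}h_{s,j})$, so that $\phi_0=0$. By the power mean inequality, $\phi_t$ is non-increasing in $\eta$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\ln(1+y)\le y$, we have
\[
\phi_t(\eta_t)-\phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\sum_jw_{t,j}e^{-\eta_th_{t,j}}\ge\sum_jw_{t,j}\Big(h_{t,j}-\frac{\eta_t}2h_{t,j}^2\Big).
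\]
For $t\ge2$ we have $\phi_{t-1}(\eta_t)\ge\phi_{t-1}(\eta_{t-1})$. So the left sides sum to at most $\phi_T(\eta_T)\le\sum_th_{t,i}+\ln(1/\pi_i)/\eta_T$. \qed

\end{document}
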